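# Minimax Estimation in Nonparametric Regression with Measurement Error When the Primary and Validation Data Are Contaminated

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression in which some covariates are seen only through surrogates, and the error law is learned from a validation sample. Both samples may be contaminated: the records are independent, but their laws agree with the model only up to an average total variation distance. The response needs only a bounded conditional moment of order $p\in(1,2]$. Under Hölder conditions on a cube and a source condition of any order $\beta>0$, we determine the minimax $L_2$ risk up to constant factors, jointly in the two sample sizes and the two contamination levels. The cost of contaminated validation data has up to four regimes in $\beta$. Our estimator uses the regularity parameters but not the contamination levels. It is not computationally efficient.

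## 1. Introduction

Let a real response $Y$ depend on covariates $X\in I=[0,1]^d$ and $Z\in J=[0,1]^q$ through

$$Y=g(X,Z)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=E(\varepsilon\mid W,Z)=0. \tag{1}$$

Here $W\in I$ is a surrogate for $X$, and no structural form is imposed on their relationship. The function $g$ is to be estimated from $N$ primary records of $(Y,W,Z)$ and $n$ validation records of $(X,W,Z)$.

In applications the reference measurement of $X$ sometimes fails, the validation subjects may come from a slightly different population, and responses contain gross errors. We therefore assume only that the $N+n$ records are independent and that their laws $\mathsf P_i$ satisfy

$$\frac1N\sum_{i=1}^{N}\mathrm{TV}(\mathsf P_i,\mathsf P_{YWZ})\le\eta_1,\qquad \frac1n\sum_{i=N+1}^{N+n}\mathrm{TV}(\mathsf P_i,\mathsf P_{XWZ})\le\eta_2, \tag{2}$$

where $\eta_1,\eta_2\in[0,1]$ are unknown. This covers Huber mixtures $(1-\eta)\mathsf P+\eta\mathsf Q$ and arbitrary fixed outliers. It does not cover an adversary who first inspects the data.

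Nonparametric regression with validation data was treated in [2] for a mismeasured response and in [3] for a single covariate. The closest work is [1], which considers (1) with $d=q=1$, finite variance and $\eta_1=\eta_2=0$. For smoothness orders $r,s$, source order $\beta$ and proportional sample sizes, its Theorem 3.1 gives the squared error

$$O_P\big(N^{-\tau_0(\beta\wedge2)/((\beta\wedge2)+1)}\big),\qquad \tau_0^{-1}=\Big(1+\frac1{r\wedge s}\Big)\Big(1+\frac1{2r}\Big), \tag{3}$$

under a restriction on $(r,s)$. That estimator is linear in the responses, so one outlier can move it arbitrarily far.

The same integral equation arises in instrumental regression and in inverse problems with a noisy operator (see [4]–[10]). These works obtain rates, many of them optimal, under various source, eigenvalue and link conditions, but for uncontaminated data. Minimax rates under contamination are known for direct density estimation and regression (see [11]–[14]). Robust methods for finite-dimensional indirect problems appear in [15] and [16], and [17] studies sensitivity to invalid instruments. To our knowledge, the minimax rate has not been found for an ill-posed problem such as (1) whose operator is itself learned from contaminated data.

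We find this rate under Assumptions (A1)–(A4) below, with no logarithmic gap and no relation between $N$, $n$, $\eta_1$ and $\eta_2$. In the setting of [1] it is strictly faster than (3). Section 2 constructs the estimator, Section 3 states the upper and lower bounds, and Section 4 evaluates the exponents in an example. The Appendix contains the proofs.

## 2. Description of the Estimator

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm and the associated operator norm, and $F_z$ for the section of $F$ at $z$. Also $(\phi\otimes\psi)(x,w)=\phi(x)\psi(w)$, and $[y]_a$ is $y$ clipped to $[-a,a]$. The Hölder norm $\|\cdot\|_{C^a}$ controls the derivatives up to order $k=\lceil a\rceil-1$ and the $(a-k)$-Hölder seminorms of those of order $k$. For $F(x,w,z)$, let $\|F\|_{\mathcal H}$ be the supremum of its $C^r$ norms in $x$, its $C^r$ norms in $w$ and its $C^t$ norms in $z$, the other variables being held fixed.

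Let $f$ be the density of $(X,W,Z)$, and put

$$(T_z\phi)(w)=\int f(x,w,z)\phi(x)\,dx,\qquad m_z=T_zg_z .$$

By (1), $m(w,z)=E(Y\mid W=w,Z=z)f_{WZ}(w,z)$ almost everywhere.

The estimator depends on the parameters $r,s,t,\beta,p,L$ of Section 3. Set

$$u=\frac dr,\quad v=\frac qt,\quad \kappa=\frac u{2+u},\quad \alpha=\frac p{p-1}+\frac qs,\quad \tau=1+v+\kappa(1-v)_+,\quad b=\beta\wedge1,$$

and define

$$a_1=(\beta+1)\alpha+2\kappa,\qquad a_2=\max\{(\beta+1)(2+v)+2\kappa,\ (\beta\vee1)(2+u+v)\},$$

$$e_1=(\beta+1)\alpha,\qquad e_2=\max\Big\{\frac{(\tau+2\kappa)(1+\beta)}{1+\kappa+\beta},\ \ \tau+\frac{2\kappa\beta}{\kappa+\beta},\ \ \tau+\beta(1+v),\ \ \beta\tau\Big\}. \tag{4}$$

Let $\lambda_0=N^{-1/a_1}\vee n^{-1/a_2}$. A *level* is a number $\lambda=2^{-j}\in[\lambda_0,1]$ with $j$ an integer. Fix a level $\lambda$ and a point $z$, and put

$$\delta_1=\lambda^{\beta\vee1},\qquad \delta_2=\lambda^{(\beta\vee1)\wedge2},\qquad \delta_3=\lambda^{\beta+1}.$$

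We first define bounded weights for estimating linear functionals. For $H\in L_2(I^2)$ and $0<\delta\le1$, let $G_{H,\delta}$ be a bounded Borel function on $I^2\times J$ that comes within $\delta$ of the infimum of

$$\Omega(G)=\sup_{\|F\|_{\mathcal H}\le1}\Big|\int GF-\langle H,F_z\rangle\Big|+\delta^{1+v/2}\|G\|+(\lambda^{e_2}\vee\delta^{2+v})\sup|G| .$$

Split the validation sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\hat\ell_i(H,\delta)$ be the average of $G_{H,\delta}$ over the $i$th half.

For the primary sample, take a cube in $J$ of side $h=\delta_3^{1/s}$ containing $z$. Let $V_h$ vanish off this cube. On the cube, let it be the polynomial of degree less than $s$ such that $\int V_hF=F(z)$ for all polynomials $F$ of degree less than $s$. Let $\hat\ell_0(\psi)$ be the primary-sample average of

$$D_\psi=[D^0_\psi]_{\delta_3^{1-\alpha}},\qquad D^0_\psi=\psi(W)V_h(Z)[Y]_{\delta_3^{-1/(p-1)}} .$$

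Below, a *net* of a $k$-dimensional normed space is a $1/4$-net of its unit ball with at most $9^k$ points. The constants $C_1,C_2$ are fixed in the proof.

**Step 1 (pilot operator).** Let $\mathcal S$ be the space of piecewise polynomials of degree less than $r$ on the partition of $I$ into cubes of side $1/\lceil\delta_1^{-1/r}\rceil$. Take nets $\mathcal N_2$ and $\mathcal N_\infty$ of $\mathcal S$ for the $L_2$ and $L_\infty$ norms. List all pairs $(\phi\otimes\psi,\delta_2)$ with $\phi,\psi\in\mathcal N_2$, and all pairs $(\phi\otimes\psi,\delta_1)$ with one factor from each net.

Let $\mathcal K$ be the set of kernels on $I^2$ with $C^r$ norm at most $L$ in each variable. By the Arzelà–Ascoli theorem it has a finite subset that is $\delta_1$-dense in the sup norm. Choose $\tilde f$ in this subset to minimize

$$\max_{(H,\delta)\text{ listed}}\delta^{-1}\big|\langle H,\tilde f\rangle-\hat\ell_1(H,\delta)\big| .$$

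Let $\tilde T$ be the operator with kernel $\tilde f$, and let $\tilde A=(\tilde T^*\tilde T)^{1/2}$. Let $P$ and $Q$ be the orthogonal projections onto the spans of its right and left singular functions with singular values above $2C_1\lambda$.

**Step 2 (reduced equation).** Let $\xi$ and $\psi$ run through nets of $\operatorname{ran}P$ and $\operatorname{ran}Q$. Choose a linear map $\hat M:\operatorname{ran}P\to\operatorname{ran}Q$ and a function $\hat m\in\operatorname{ran}Q$ to minimize, respectively,

$$\max_{\xi,\psi}\big|\langle\psi,\hat M\xi\rangle-\hat\ell_2(\tilde A^b\xi\otimes\psi,\delta_3)\big|,\qquad \max_\psi\big|\langle\psi,\hat m\rangle-\hat\ell_0(\psi)\big| .$$

Ties are broken by least Euclidean norm. Put

$$\hat\xi=(\delta_3^2+\hat M^*\hat M)^{-1}\hat M^*\hat m,\qquad \hat g_z^\lambda=\tilde A^b\hat\xi,$$

with $\hat g_z^\lambda=0$ if $P=0$.

**Step 3 (choice of level).** Let $\hat\lambda$ be the smallest level $\lambda$ such that $\|\hat g_z^\lambda-\hat g_z^{\lambda'}\|\le2C_2\lambda'^\beta$ for all levels $\lambda'\ge\lambda$. Let $\hat g_z$ be the projection of $\hat g_z^{\hat\lambda}$ onto the $L_2$ ball of radius $L^{1+\beta}$.

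We carry out these steps on a regular grid in $J$ with mesh of order $\lambda_0^{\beta/\theta_0}$, where $\theta_0=(s\wedge t\wedge1)b/(1+b)$. At any other $z$ we use a nearest grid point.

**Remark 2.1.** Several devices are borrowed. Choosing weights by duality follows [18], and assembling estimates of linear functionals follows [19]. Estimated singular spaces serve as features in [20]. Step 3 is Lepski's rule [21], which was used for unknown contamination in [12]. The main new ingredients are Lemmas A.3 and A.4, which determine how contamination can act on the operator, and the matching constructions in the lower bound. The nets are exponentially large, so the estimator is a theoretical one.

## 3. Theoretical Properties

Fix $r,s,t,\beta>0$, $1<p\le2$ and $L\ge2$. Our assumptions are as follows.

(A1) $\|f\|_{\mathcal H}\le L$.

(A2) $\|m(w,\cdot)\|_{C^s}\le L$ for every $w$.

(A3) $E(|Y|^p\mid W,Z)\le L$.

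(A4) For every $z$, $g_z=(T_z^*T_z)^{\beta/2}\xi_z$ with $\|\xi_z\|\le L$.

For $d=q=1$, $t=r$ and $p=2$, these are the smoothness, moment and source conditions of [1], written with uniform bounds. We need no injectivity, link condition or lower bound on singular values. All constants $c,C,C_i$ depend only on $d,q,r,s,t,\beta,p,L$.

The first result controls the bias caused by using estimated singular spaces.

**Proposition 3.1.** *Assume (A1) and (A4). Suppose that $\Delta=\tilde T-T_z$ satisfies*

$$\|\Delta\|\le C_1\delta_2,\qquad \|\Delta\phi\|+\|\Delta^*\phi\|\le C_1\delta_1\|\phi\|_\infty\quad\text{for all bounded }\phi. \tag{5}$$

*Then $\|g_z-Pg_z\|\le C\lambda^\beta$, and $Pg_z=\tilde A^b\xi_0$ for some $\xi_0\in\operatorname{ran}P$ with $\|\xi_0\|\le C$.*

For $N\ge1$ and $n\ge2$, define

$$\mathcal R=N^{-\beta/a_1}+n^{-\beta/a_2}+\eta_1^{\beta/e_1}+\eta_2^{\beta/e_2}.$$

**Theorem 3.1.** *Under (1), (2) and (A1)–(A4), the estimator of Section 2 satisfies*

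$$\mathbb P\Big(\sup_{z\in J}\|\hat g_z-g_z\|>C\mathcal R\Big)\le C\exp(-\lambda_0^{-2\kappa}),\qquad E\sup_{z\in J}\|\hat g_z-g_z\|^2\le C\mathcal R^2 .$$

**Theorem 3.2.** *Fix $z_0\in J$, and let $\check g$ be any estimator, possibly depending on $\eta_1,\eta_2$. There are a model satisfying (1) and (A1)–(A4), and i.i.d. Huber-contaminated samples with proportions $\eta_1,\eta_2$, such that*

$$\mathbb P\big(\|\check g-g_{z_0}\|\ge c\mathcal R\big)\ge1/3 .$$

*The model can be chosen with $f\ge1/2$, with $(W,Z)$ uniform and with $E(\varepsilon\mid X,W,Z)=0$.*

Thus the minimax squared risk is of order $\mathcal R^2$, both at one point $z$ and uniformly in $z$. The rate for uncontaminated data is retained if and only if $\eta_1=O(\lambda_0^{e_1})$ and $\eta_2=O(\lambda_0^{e_2})$.

**Remark 3.1.** If $t\le q$, then $e_2=(1+\beta)(1+v)$. If $t>q$, the four entries of $e_2$ in (4) are largest in turn as $\beta$ increases. The transitions occur at

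$$\beta_1=\frac{\kappa(2-\tau)}\tau<\beta_2=\frac{\kappa(1-v)}{1+v}<\beta_3=1+\frac1{\beta_2}.$$

Above $\beta_3$, the least favourable contamination rotates a leading singular function. Between $\beta_2$ and $\beta_3$, it is localized in $(w,z)$ and distorts $T_zg_z$. Below $\beta_2$, it is also localized in $x$, under a spike of $g$. Below $\beta_1$, it is as narrow in every variable as (A1) permits.

**Remark 3.2.** Take $d=q=1$, $t=r$, $p=2$, $n\asymp N$ and $\eta_1=\eta_2=0$. Since $2\kappa<1/r$,

$$a_1\vee a_2\le(\beta+1)\Big(2+\frac1{r\wedge s}+\frac1r\Big)<\frac{2(\beta+1)}{\tau_0}.$$

Hence Theorem 3.1 improves (3) by a power of $N$ for all $r,s,\beta$. If Steps 1–3 are run at a single $z$, the bound at that point uses (A4) only there.

**Remark 3.3.** No estimator that does not know $\eta_1$ can satisfy Theorem 3.1 for two source orders $\beta<\beta'$ at once. Construction (a) in the Appendix gives a model of order $\beta$ with $\|g_{z_0}\|\ge c\eta_1^{\beta/e_1}$ whose uncontaminated data also satisfy (2) for a model with $g=0$. The latter model has every source order. As $N,n\to\infty$, consistency in the first model forces an error of at least $c\eta_1^{\beta/e_1}$ in the second. For small $\eta_1$ this contradicts the bound for $\beta'$, because $\beta/e_1$ increases strictly with $\beta$. A similar obstruction for density estimation appears in [12].

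## 4. Numerical Illustration

Table 1 evaluates the exponents of the squared error for $d=q=1$ and $r=s=t=p=2$. The entries come from the formulas, not from simulation.

**Table 1.** Exponents of the squared error.

| $\beta$ | $1/N$ in (3) | $1/N$ | $1/n$ | $\eta_1$ | $\eta_2$ |
|---|---|---|---|---|---|
| 1/2 | 0.178 | 0.241 | 0.241 | 0.267 | 0.426 |
| 1 | 0.267 | 0.370 | 0.370 | 0.400 | 0.645 |
| 2 | 0.356 | 0.506 | 0.506 | 0.533 | 0.870 |
| 20 | 0.356 | 0.756 | 0.667 | 0.762 | 1.250 |

For $\beta=2$ and $n=N$, the rate $N^{-16/45}$ in (3) becomes $N^{-40/79}$. The faster rate persists with $O(N^{4/79})$ outliers in the primary sample and $O(N^{33/79})$ outliers in the validation sample.

## Appendix

### Proof of Proposition 3.1

Write $T=T_z$, $A=(T^*T)^{1/2}$, $B=(TT^*)^{1/2}$ and $\mu=2C_1\lambda$. Since $\|\Delta\|\le\mu/2$, we have $A^2\le2\tilde A^2+\mu^2/2\le4(\tilde A\vee\mu)^2$. For $0<\gamma\le1$ the map $x\mapsto x^\gamma$ is operator monotone (Löwner–Heinz), so

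$$\|(\tilde A\vee\mu)^{-\gamma}A^\gamma\|\le2,\qquad\text{and hence}\qquad \|(1-P)A^\gamma\|\le2\mu^\gamma . \tag{6}$$

Likewise $\|(1-Q)B^\gamma\|\le2\mu^\gamma$. Taking $\gamma=b$ in (6) proves the claim about $\xi_0$.

For $1<\gamma\le\beta$, the polar decomposition $T=UA$ gives $A^\gamma=T^*B^{\gamma-1}U$. The operator $(1-P)\tilde T^*=(1-P)\tilde T^*(1-Q)$ has norm at most $\mu$. Therefore

$$\|(1-P)A^\gamma\|\le\mu\|(1-Q)B^{\gamma-1}\|+\|\Delta^*B^{\gamma-1}\| .$$

If $\gamma\le2$, the last term is at most $C\delta_2\le C\lambda^\gamma$. If $\gamma>2$, then $B^{\gamma-1}=TA^{\gamma-2}U^*$ maps $L_2$ into $L_\infty$ with norm at most $C$, so that term is at most $C\delta_1\le C\lambda^\gamma$. The same argument applies with $T$ and $T^*$ exchanged. Induction on $\lceil\gamma\rceil$ gives $\|(1-P)A^\beta\|\le C\lambda^\beta$. ∎

### Proof of Theorem 3.1

**Lemma A.1.** *Let $\Phi\ge0$ be nondecreasing on $[0,\infty)$ with $\Phi(2y)\le D\Phi(y)$. If $\|F\|_{C^a}\le1$ on $[0,1]^k$, then*

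$$\|F\|_\infty^{k/a}\,\Phi(\|F\|_\infty)\le C(a,k,D)\int\Phi(|F|).$$

*Proof.* Let $y=\|F\|_\infty=|F(x_0)|>0$. Take a cube in the domain, of side $h=cy^{1/a}$, containing $x_0$. For small $c$, the Taylor polynomial at $x_0$ is within $y/4$ of $F$ on this cube. It is thus bounded there by $5y/4$. By equivalence of norms on polynomials, its gradient is bounded there by $Cy/h$. Consequently $|F|\ge y/2$ on a subcube of side $c'h$, and we integrate over that subcube. ∎

**Lemma A.2.** *Let $\tilde T$ have a kernel in $\mathcal K$, and let $P_\mu,Q_\mu$ be its singular projections above $\mu>0$.*

*(i) Every $\psi$ in the range of $P_\mu$ or $Q_\mu$ satisfies $\|\psi\|_\infty\le C\mu^{-\kappa}\|\psi\|$. Both ranks are at most $C\mu^{-2\kappa}$.*

*(ii) If $0<\gamma<\kappa$ and $l=2\kappa/(\kappa-\gamma)$, then $\|\tilde A^\gamma\xi\|_l\le C_\gamma\|\xi\|$.*

*Proof.* (i) A unit vector $\psi\in\operatorname{ran}Q_\mu$ equals $\tilde T\phi$ with $\|\phi\|\le1/\mu$, so $\|\mu\psi/L\|_{C^r}\le1$. Lemma A.1 with $\Phi(y)=y^2$ gives $(\mu\|\psi\|_\infty)^{2+u}\le C\mu^2$, which is the first claim. An orthonormal basis of the range therefore satisfies $\sum_j\psi_j(w)^2\le C\mu^{-2\kappa}$, and integration bounds the rank. The case of $P_\mu$ is symmetric.

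(ii) We use the frequency-splitting argument of [22]. Let $\|\xi\|=1$ and $\phi=\tilde A^\gamma\xi$. Summing (i) over the spectral blocks $(2^j\mu,2^{j+1}\mu]$, $j\ge0$, gives $\|P_\mu\phi\|_\infty\le C_0\mu^{\gamma-\kappa}$. Define $\mu(y)$ by $C_0\mu(y)^{\gamma-\kappa}=y/2$. Let $\mu_j$ be the positive eigenvalues of $\tilde A$, and $\xi_j$ the corresponding coefficients of $\xi$. By Chebyshev's inequality,

$$\operatorname{Leb}\{|\phi|>y\}\le4y^{-2}\sum_{\mu_j\le\mu(y)}\mu_j^{2\gamma}\xi_j^2 .$$

Multiply by $ly^{l-1}$ and integrate. Since $(l-2)(\kappa-\gamma)=2\gamma$, the result is at most $C_\gamma\sum_j\xi_j^2$. ∎

Put $\eta=\lambda^{e_2}$. Let $\mathcal G$ be the set of Borel functions $\Gamma$ on $I^2$ for which each of

$$\iint|\Gamma|^{1+v},\qquad \sup_w\int|\Gamma|^{1+v+u}dx,\qquad \sup_x\int|\Gamma|^{1+v+u}dw,\qquad \sup|\Gamma|^{1+v+2u} \tag{7}$$

is at most $\eta$. The next lemma shows that these are the only distortions of $f_z$ that contamination can hide.

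**Lemma A.3.** *Suppose that $\|H\|\le C_0$ and $|\langle H,\Gamma\rangle|\le C_0\delta$ for all $\Gamma\in\mathcal G$. Then $\inf_G\Omega(G)\le CC_0\delta$.*

*Proof.* Let $\zeta=\delta^{2+v}$ and $\bar\eta=\eta\vee\zeta$. On $L_1(I^2\times J)$ define

$$\|F\|_*=\inf\{\|F_1\|/\sqrt\zeta+\|F_2\|_1/\bar\eta:\ F=F_1+F_2\}.$$

Suppose that $\|F\|_{\mathcal H}\le1$ and $\|F\|_*<1$, and put $\Phi(y)=\min(y^2/\zeta,\,y/\bar\eta)$. From $\Phi(|F|)\le\Phi(2|F_1|)+\Phi(2|F_2|)$ we get $\int\Phi(|F|)\le6$.

Write $\Phi_a(y)=y^a\Phi(y)$. Apply Lemma A.1 first in $z$, then in one of $x,w$, and then in the other. This shows that

$$\iint\Phi_v(|F_z|),\quad \sup_w\int\Phi_{v+u}(|F_z|)dx,\quad \sup_x\int\Phi_{v+u}(|F_z|)dw,\quad \sup\Phi_{v+2u}(|F_z|)$$

are all at most $C$.

Let $\Gamma=F_z\mathbf 1\{|F_z|>\zeta/\bar\eta\}$. Then $\iint|F_z-\Gamma|^{2+v}\le C\zeta$, so $\|F_z-\Gamma\|\le C\delta$. If $\bar\eta=\zeta$, then $\Gamma=0$. Otherwise $\bar\eta=\eta$, and $\Gamma/C\in\mathcal G$ for a large constant $C$. In both cases $|\langle H,F_z\rangle|\le CC_0\delta$. By homogeneity,

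$$|\langle H,F_z\rangle|\le CC_0\delta\,(\|F\|_{\mathcal H}+\|F\|_*)\qquad\text{whenever }\|F\|_{\mathcal H}<\infty .$$

By the Hahn–Banach theorem, the functional $(F,F)\mapsto\langle H,F_z\rangle$ extends from the diagonal to the product of the two normed spaces, with the same bound. Hence $\langle H,F_z\rangle=\ell(F)+\ell'(F)$, where $|\ell(F)|\le CC_0\delta\|F\|_{\mathcal H}$ and $|\ell'(F)|\le CC_0\delta\|F\|_*$. Since $\ell'$ is bounded on $L_1$, it has the form $\int GF$. Its bound gives $\sup|G|\le CC_0\delta/\bar\eta$ for a suitable Borel version, and $\|G\|\le CC_0\delta/\sqrt\zeta$. This $G$ proves the lemma. ∎

**Lemma A.4.** *Every $\Gamma\in\mathcal G$ has the following properties.*

*(i) $\|\Gamma\|\le\delta_2$.*

*(ii) $|\langle\phi\otimes\psi,\Gamma\rangle|\le\delta_1$ if one factor is in the unit ball of $L_2$ and the other is in that of $L_\infty$.*

*(iii) $|\langle\tilde A^b\xi\otimes\psi,\Gamma\rangle|\le C\delta_3$ if $\|\xi\|\le1$, $\|\psi\|\le1$ and $\psi\in\operatorname{ran}Q$.*

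*Proof.* If $v\ge1$, then $\|\Gamma\|\le\eta^{1/(1+v)}\le\delta_3\le\delta_1\le\delta_2$, and all three claims follow. So let $v<1$. We shall use the identities

$$(1-\kappa)u=2\kappa,\qquad(1-\kappa)(1+v+u)=\tau .$$

Put $a=\eta^{1/(1+v+2u)}=\eta^{(1-\kappa)/(\tau+2\kappa)}$, so that $|\Gamma|\le a$.

(i) By (7), $\|\Gamma\|\le(\eta a^{1-v})^{1/2}=\eta^{(1+\kappa)/(\tau+2\kappa)}$. The first entry of $e_2$ is at least $(\tau+2\kappa)/(1+\kappa)$, which settles the case $\beta\le1$. For $\beta>1$, the third entry is at least $\frac12(\beta\wedge2)(\tau+2+2v)$. This suffices because

$$(1+\kappa)(\tau+2+2v)-2(\tau+2\kappa)=(1-\kappa)^2+v(1+4\kappa-\kappa^2)>0 .$$

(ii) Let $R_1(w)=\int|\Gamma|dx$. Jensen's inequality and (7) give $\int R_1^{1+v}\le\eta$ and $R_1^{1+v+u}\le\eta$. Hence $\|R_1\|^2\le\eta^{1+(1-v)/(1+v+u)}=\eta^{2/\tau}$. Since $e_2\ge(\beta\vee1)\tau$, we get $\|R_1\|\le\delta_1$. The other case is symmetric.

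(iii) Let $\rho=\max\{1+v,\,2\kappa/(\kappa+\beta)\}\in(1,2)$ and $R(w)=\|\Gamma(\cdot,w)\|_\rho$. The number $\gamma=\kappa(2/\rho-1)$ lies in $(0,\kappa)$ and is at most $b$. So Lemma A.2(ii) bounds $\tilde A^b\xi$ in $L_{\rho/(\rho-1)}$. By Hölder's inequality and Lemma A.2(i),

$$|\langle\tilde A^b\xi\otimes\psi,\Gamma\rangle|\le C\int|\psi|R\le C\lambda^{-\kappa(2/k-1)}\|R\|_k,\qquad1\le k\le2. \tag{8}$$

Suppose that $0<\vartheta\le1$ and $y=1+v+u(1-\vartheta)\le\rho$. Hölder's inequality and (7) give $R^\rho\le a^{\rho-y}\eta^{1-\vartheta}(\int|\Gamma|^{1+v}dx)^\vartheta$. Therefore

$$\|R\|_{\rho/\vartheta}\le a^{1-y/\rho}\eta^{1/\rho}. \tag{9}$$

If $\rho\le\tau$, take $\vartheta=(1+v+u-\rho)/u\in[\rho/2,1]$. Then $y=\rho$ and $2\kappa\vartheta=\tau-(1-\kappa)\rho$. With $k=\rho/\vartheta$, the right side of (8) is at most $C\lambda^{1+(e_2-\tau)/\rho}$. This is at most $C\delta_3$, because $e_2\ge\tau+\beta\rho$.

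If $\rho>\tau$, then $\rho=2\kappa/(\kappa+\beta)$. Take $\vartheta=\rho/2$, so that $y<\rho$. Now (9) gives

$$\|R\|\le a^{1+u/2+u/\rho}=\eta^{(1+\kappa+\beta)/(\tau+2\kappa)}\le\delta_3,$$

and we apply (8) with $k=2$. ∎

**Lemma A.5.** *Let $\bar G$ be the average of $G$ over $k$ independent records whose laws have average total variation distance at most $3\eta'$ from $\mathsf P$. Suppose that $\mathsf PG^2\le\sigma^2/\zeta$ and $\sup|G|\le\sigma/(\zeta\vee\eta')$. Then for $x\ge1$,*

$$\mathbb P\big(|\bar G-\mathsf PG|>(6+x)\sigma\big)\le2e^{-xk\zeta/10}.$$

*Proof.* We have $|E\bar G-\mathsf PG|\le6\eta'\sup|G|\le6\sigma$. The average second moment is at most $\mathsf PG^2+3\eta'\sup G^2\le4\sigma^2/\zeta$. Apply Bernstein's inequality. ∎

We now prove the theorem. Put $\Lambda=\lambda_0^{-2\kappa}$ and $\lambda_*=\lambda_0\vee\eta_1^{1/e_1}\vee\eta_2^{1/e_2}$, so that $\lambda_*^\beta\le\mathcal R$. Fix a grid point $z$ and a level $\lambda\ge\lambda_*$. Then $\eta_1\le\delta_3^\alpha$, $\eta_2\le\eta$, and

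$$n\delta_2^{2+v}\ge n\delta_1^{2+v}\ge\delta_1^{-u}\vee\Lambda,\qquad n\delta_3^{2+v}\wedge N\delta_3^\alpha\ge\Lambda\ge\lambda^{-2\kappa}. \tag{10}$$

Each half of the validation sample has at least $n/3$ records and average contamination at most $3\eta$. Let $(H,\delta)$ be any pair used in Step 1 or Step 2. Lemmas A.3 and A.4 give $\Omega(G_{H,\delta})\le C\delta$. Since $\|f\|_{\mathcal H}\le L$, Lemma A.5 yields

$$\mathbb P\big(|\hat\ell_i(H,\delta)-\langle H,f_z\rangle|>Cx\delta\big)\le2\exp(-xn\delta^{2+v}),\qquad x\ge1. \tag{11}$$

For $i=2$ this holds conditionally on the first half.

*The pilot.* The list in Step 1 has at most $\exp(C\delta_1^{-u})$ entries. Take $x$ in (11) to be a large constant. By (10), with probability at least $1-e^{-2\Lambda}$, every listed error is at most $C\delta$. Comparing $\tilde f$ with a candidate within $\delta_1$ of $f_z$, we obtain $|\langle H,\tilde f-f_z\rangle|\le C\delta$ for every listed pair.

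The norm of a bilinear form is at most twice its maximum over nets. The orthogonal projection $\Pi$ onto $\mathcal S$ has norm at most $C$ on $L_\infty$. Hence $\Pi\Delta\Pi$ satisfies (5) with some constant. Taylor's theorem gives $\|\Delta-\Pi\Delta\Pi\|\le C\delta_1$. So $\Delta$ satisfies (5), and this fixes $C_1\ge1$.

*The primary sample.* Let $\psi\in\operatorname{ran}Q$ with $\|\psi\|\le1$. By scaling, $|V_h|\le Ch^{-q}$, and by (A1), $f_{WZ}\le L$. By (A2), smoothing in $z$ causes a bias of at most $Ch^s=C\delta_3$. By (A3), clipping $Y$ causes a bias of at most $C\delta_3$, and under the model law

$$E(D^0_\psi)^2\le Ch^{-q}\delta_3^{-(2-p)/(p-1)}=C\delta_3^{2-\alpha}.$$

The outer clipping adds a bias of at most $\delta_3^{\alpha-1}E(D^0_\psi)^2\le C\delta_3$. Lemma A.5 with $\zeta=\eta'=\delta_3^\alpha$ now gives, conditionally on the pilot,

$$\mathbb P\big(|\hat\ell_0(\psi)-\langle\psi,m_z\rangle|>Cx\delta_3\big)\le2\exp(-xN\delta_3^\alpha),\qquad x\ge1. \tag{12}$$

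*The reduced equation.* Let $M$ be the restriction of $QT_z\tilde A^b$ to $\operatorname{ran}P$. By Lemma A.2(i), the nets in Step 2 have at most $\exp(C\lambda^{-2\kappa})$ points. By (10)–(12) and the minimizing properties of $\hat M$ and $\hat m$,

$$\|\hat M-M\|+\|\hat m-Qm_z\|\le C\delta_3$$

with conditional probability at least $1-e^{-2\Lambda}$. We work on this event and on (5).

Take $\xi_0$ from Proposition 3.1. Since $Q\tilde T(1-P)=0$,

$$\|Qm_z-M\xi_0\|=\|Q\Delta(1-P)g_z\|\le C\lambda\cdot\lambda^\beta=C\delta_3 .$$

The vector $\hat\xi$ minimizes $\|\hat M\xi-\hat m\|^2+\delta_3^2\|\xi\|^2$, whose value at $\xi_0$ is at most $C\delta_3^2$. Thus $\|\hat\xi\|\le C$ and $\|\hat M\hat\xi-\hat m\|\le C\delta_3$. It follows that

$$\|QT_z(\hat g_z^\lambda-Pg_z)\|=\|M(\hat\xi-\xi_0)\|\le C\delta_3 .$$

On $\operatorname{ran}P$ we have $\|QT_z\phi\|\ge(2C_1\lambda-\|\Delta\|)\|\phi\|\ge C_1\lambda\|\phi\|$. Together with Proposition 3.1 this gives

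$$\|\hat g_z^\lambda-g_z\|\le C_2\lambda^\beta, \tag{13}$$

which fixes $C_2$.

*The choice of level.* The number of levels and grid points is polynomial in $1/\lambda_0$. So with probability at least $1-Ce^{-\Lambda}$, (13) holds at all grid points and all levels $\lambda\ge\lambda_*$. The smallest such level, $\lambda_1\le2\lambda_*$, then passes the test in Step 3. Hence $\hat\lambda\le\lambda_1$ and $\|\hat g_z^{\hat\lambda}-g_z\|\le3C_2\lambda_1^\beta$. The final projection does not increase the error, because $\|g_z\|\le L^{1+\beta}$.

*Points off the grid.* For $z\ne z'$ put $\epsilon=|z-z'|^{s\wedge t\wedge1}$. By (A1) and (A2), $\|T_z-T_{z'}\|\le C\epsilon$ and $\|T_{z'}(g_z-g_{z'})\|\le C\epsilon$. The proof of (6) used only $\|\tilde T-T\|\le\mu/2$. We may therefore apply it with $\tilde T=T_{z'}$, with $T$ equal to $T_z$ or $T_{z'}$, and with $\mu$ a large multiple of $\epsilon^{1/(1+b)}$. Splitting $g_z-g_{z'}$ by the resulting projection gives

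$$\|g_z-g_{z'}\|\le C(\mu^b+\epsilon/\mu)\le C|z-z'|^{\theta_0}.$$

Moving to a nearest grid point thus costs at most $C\lambda_0^\beta$. This proves the probability bound. The moment bound follows because the error is bounded and $e^{-\Lambda}\le C\lambda_0^{2\beta}$. ∎

### Proof of Theorem 3.2

It suffices to treat each nonzero term of $\mathcal R$, and each entry of $a_2$ and $e_2$ that can be largest, separately. In each case we choose $\lambda\in(0,1]$ and construct models whose functions $g_{z_0}$ are separated by a constant multiple of $\lambda^\beta$. We then apply one of two standard arguments.

- **Fano** (see [23]). Suppose that there are at least $e^{K/16}$ models, with $K\ge32$, and that the Kullback–Leibler divergences between their data laws are at most $K/64$. Then every test errs with probability at least $1/3$ under some model. Here we take the contaminating law equal to the model law.
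- **Two points** (see [11]). Suppose that two models give the same law to one type of record, and laws $\mathsf P,\mathsf P'$ with $\mathrm{TV}\le\eta_j$ to the other. The measure $(1-\eta_j)(\mathsf P\vee\mathsf P')$ has mass at most one. Completing it to a probability gives a common Huber contamination of both laws, so every test errs with probability at least $1/2$ under some model.

*Building blocks.* Fix a smooth function compactly supported in $(0,1)^d$, with integral zero and unit norm. Let $\omega_0$ be its $L_2$-normalized copy on $[1/2,1]^d$. For $0<\mu\le1$, let $K=K_\mu$ be the least power of $2^d$ with $K\ge32\mu^{-2\kappa}$. Split $[0,1/2]^d$ into $K$ congruent cubes, carrying normalized copies $\omega_{\mu,1},\dots,\omega_{\mu,K}$. For $|c_j|\le1$,

$$\Big\|\sum_jc_j\omega_{\mu,j}\Big\|_\infty\le C\mu^{-\kappa},\qquad\Big\|\sum_jc_j\omega_{\mu,j}\Big\|_{C^r}\le C\mu^{-1}. \tag{14}$$

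Let $(h_{jk})$ be the Sylvester–Hadamard matrix of order $K$. By Hoeffding's inequality, at least half of the vectors $\theta\in\{\pm1\}^K$ satisfy $\max_k|\sum_jh_{jk}\theta_j|\le\sqrt{2K\log(4K)}$. By the same inequality, a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of all sign vectors. A greedy choice thus gives a set $\Theta_\mu$ of at least $e^{K/16}$ such vectors, at mutual Hamming distances above $K/4$. Put

$$\psi_{\mu,\theta}=K^{-1/2}\sum_j\theta_j\omega_{\mu,j}.$$

For $\mu=\lambda$, also put

$$\varphi_j=K^{-1/2}\sum_kh_{jk}\omega_{\lambda,k},\qquad \phi_\theta=K^{-1/2}\sum_j\theta_j\varphi_j,\qquad k_\lambda=\lambda\sum_j\varphi_j\otimes\omega_{\lambda,j}.$$

The $\varphi_j$ are orthonormal. Each of the families $\{\psi_{\mu,\theta}\}$ and $\{\phi_\theta\}$ consists of unit vectors at mutual distances at least one. The operator with kernel $k_\lambda$ has singular triple $(\lambda,\phi_\theta,\psi_{\lambda,\theta})$.

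For fixed $x$ or fixed $w$, the kernel $k_\lambda$ is a combination of the $\omega_{\lambda,j}$ with coefficients at most $C\lambda$. By (14), its $C^r$ norms are bounded. Moreover, $\lambda^\beta\|\phi_\theta\|_\infty\le C\lambda^\beta\sqrt{\log(4K)}\le C$ on $\Theta_\lambda$.

Let $\chi(z)=\chi_0((z-z_0)/h)$, where $\chi_0$ is smooth, is supported in the unit ball, and satisfies $0\le\chi_0\le1=\chi_0(0)$. Let $c$ be a small constant and $c'=c^{\beta+1}$. From now on, $C$ does not depend on $c$. In each construction, (14) and the choice of $h$ give $\|f-1\|_{\mathcal H}\le Cc$, and $\int f\,dx=1$. So (A1) holds, $f\ge1/2$, and $(W,Z)$ is uniform. We always arrange $E(Y\mid X,W,Z)=g(X,Z)$.

**(a) The terms in $N$ and $\eta_1$.** Let $\delta=\lambda^{\beta+1}$ and $h=\delta^{1/s}$. For $\theta\in\Theta_\lambda\cup\{0\}$, take

$$f=1+ck_\lambda,\qquad g=c'\lambda^\beta\chi\phi_\theta,\qquad\text{so that}\quad m=cc'\delta\chi\psi_{\lambda,\theta}.$$

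Then (A2) and (A4) hold.

Let $Y=Y_1+Y_2$, with summands that are independent given $(X,W,Z)$. The variable $Y_2\in\{\pm1/2\}$ has conditional mean $g(X,Z)-m(W,Z)$. If $|Z-z_0|\le h$, then $Y_1$ equals $\pm\frac12\delta^{-1/(p-1)}$ with probabilities $\delta^{p/(p-1)}(\frac12\pm m/\delta)$. In all other cases $Y_1=0$. Thus $Y_1$ has conditional mean $m$, and $E(|Y|^p\mid W,Z)\le1$.

Given $(W,Z)$, the variable $Y_2$ is symmetric and independent of $Y_1$. Any two laws of a primary record therefore satisfy $\mathrm{KL}\le Cc^2\delta^\alpha$ and $\mathrm{TV}\le Cc\delta^\alpha$. The validation law does not depend on $\theta$. Fano's argument applies with $\lambda=N^{-1/a_1}$, for which $N\delta^\alpha=\lambda^{-2\kappa}$. The two-point argument applies with $\lambda=\eta_1^{1/e_1}$.

**(b) The first entry of $a_2$.** Let $\delta=\lambda^{\beta+1}$ and $h=\delta^{1/t}$. For $\theta\in\Theta_\lambda$, take

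$$f=1+c\,\omega_0\otimes\omega_0+ck_\lambda-c\delta\chi\,\omega_0\otimes\psi_{\lambda,\theta},\qquad g=c'(\omega_0+\lambda^\beta\chi\phi_\theta).$$

Then $m=cc'\omega_0$, which depends on neither $\theta$ nor $z$.

We check (A4). The operators $T_z$ and $T_z^*$ map the spans of $(\omega_0,\phi_\theta)$ and $(\omega_0,\psi_{\lambda,\theta})$ into each other. In these bases, with $\mu=1$ and $l=\lambda$,

$$T_z=c\mu\begin{pmatrix}1&0\\-l^{\beta+1}\chi&l\end{pmatrix},\qquad g_z=c'\mu^\beta\begin{pmatrix}1\\l^\beta\chi\end{pmatrix}. \tag{15}$$

For any $0<l\le1$, the displayed matrix has singular values $\sigma_1\in[1,\sqrt3]$ and $\sigma_2=l/\sigma_1$. Its second right singular vector $(x,y)$ satisfies

$$(1+l^{2\beta+2}\chi^2-\sigma_2^2)x=l^{\beta+2}\chi y .$$

This gives $|x|\le(2l)^\beta$ when $l\le1/2$, and the same bound is trivial when $l>1/2$. Hence (15) implies (A4) with $\|\xi_z\|\le Cc$, for any $\mu>0$.

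Let $Y\in\{\pm1\}$ have conditional mean $g$. The primary law is determined by $m$, so it is common to all the models. A validation record has $\mathrm{KL}\le Cc^2\delta^{2+v}$. Fano's argument applies when $n=\lambda^{-(\beta+1)(2+v)-2\kappa}$.

**(c) The first three entries of $e_2$.** Choose $\mu,\nu\in[\lambda,1]$ such that

$$a:=\lambda^{\beta+1}\mu^{-\beta-\kappa}\nu^{-\kappa}\le(\mu\wedge\nu)^{1-\kappa}, \tag{16}$$

and let $h=a^{1/t}$. For $i=0,1$, take

$$f_i=1+c\mu\,\omega_{\mu,1}\otimes\omega_0+c\lambda\,\omega_0\otimes\omega_{\nu,1}-ic\lambda^{\beta+1}\mu^{-\beta}\chi\,\omega_{\mu,1}\otimes\omega_{\nu,1},$$

$$g_i=c'(\mu^\beta\omega_{\mu,1}+i\lambda^\beta\chi\omega_0).$$

By (14) and (16), the last term of $f_i$ has height at most $Cca$ and $\mathcal H$-norm at most $Cc$. Both models have $m=cc'\mu^{\beta+1}\omega_0$. In the bases $(\omega_{\mu,1},\omega_0)$ and $(\omega_0,\omega_{\nu,1})$, formula (15) holds with $l=\lambda/\mu$ and with $i\chi$ in place of $\chi$. So (A2) and (A4) hold. Furthermore,

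$$\mathrm{TV}(f_0,f_1)\le Cc\,a^{1+v}(\mu\nu)^{2\kappa}=Cc\lambda^e$$

for each of the following choices, all of which satisfy (16).

| Case | $\mu$ | $\nu$ | $a$ | $e$ |
|---|---|---|---|---|
| $v\ge1$ | $1$ | $1$ | $\lambda^{1+\beta}$ | $(1+\beta)(1+v)=e_2$ |
| $v<1$ | $1$ | $\lambda$ | $\lambda^{1+\beta-\kappa}$ | $\tau+\beta(1+v)$ |
| $v<1$ | $\lambda^{\beta/(\kappa+\beta)}$ | $\lambda$ | $\lambda^{1-\kappa}$ | $\tau+2\kappa\beta/(\kappa+\beta)$ |
| $v<1$ | $\lambda^{(1+\beta)/(1+\kappa+\beta)}$ | $\mu$ | $\mu^{1-\kappa}$ | $(\tau+2\kappa)(1+\beta)/(1+\kappa+\beta)$ |

It remains to make the two primary laws equal while keeping (A3), although $\|g_0\|_\infty$ may be large. Let $S$ be the cube carrying $\omega_{\mu,1}$, let $|S|$ be its volume, and let $y_0=2\|g_0\|_\infty$. Put $\varrho_i(w,z)=\int(f_0-f_i)g_0\,dx$. Then $|\varrho_i|\le|S|y_0/2\le Cc$. Given $(X,W,Z)$, define two variables.

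- $Y_1\in\{0,\pm y_0\}$ has mean $g_0+\varrho_i$. It is nonzero with probability $1$ if $X\in S$, and with probability $|S|$ otherwise.
- $Y_2\in\{\pm1/2\}$ has mean $g_i-g_0-\varrho_i$.

The bounds on $\varrho_i$ show that both laws exist. Let $Y$ equal $2Y_1$ or $2Y_2$ according to an independent fair coin. Its conditional mean is $g_i$.

In both models $\mathbb P(X\in S\mid W,Z)=|S|$. So given $(W,Z)$, the variable $Y_1$ has mean $m$ and is nonzero with probability $|S|(2-|S|)$, while $Y_2$ has mean zero. These facts determine the primary law, which is therefore the same for $i=0,1$. Also,

$$E(Y^2\mid W,Z)\le4|S|y_0^2+\tfrac12\le Cc'^2\mu^{2\beta}+\tfrac12\le1,$$

which gives (A3). The two-point argument applies with $\lambda=\eta_2^{1/e}$.

**(d) The last entries of $a_2$ and $e_2$.** Let $\delta=\lambda^{\beta\vee1}$. Put $\mu=\lambda$ if $\beta\le1$, and $\mu=1$ otherwise. For a unit function $\varphi$ orthogonal to $1$ and $\omega_0$, take

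$$k(x,z)=\mu\omega_0(x)+\delta\chi(z)\varphi(x),\qquad f=1+ck(x,z)\omega_0(w),\qquad g_z=c'\mu^{\beta+1}k_z/\|k_z\|^2 .$$

Then $m=cc'\mu^{\beta+1}\omega_0$, whatever $\varphi$ is. The function $g_z$ has norm at most $c'\mu^\beta$, and it is a right singular function of $T_z$ with singular value $c\|k_z\|\ge c\mu$. So (A2) and (A4) hold. Since $\delta\le\mu$, two choices $\varphi,\varphi'$ give functions $g_{z_0}$ at distance at least $\frac12c'\lambda^\beta\|\varphi-\varphi'\|$.

In both applications below, $|g|\le Cc$. We take $Y\in\{\pm1\}$ with conditional mean $g$, so that the primary law is common to all the models.

First take $\varphi=\psi_{\nu,\theta}$ with $\theta\in\Theta_\nu$, where $\nu=\delta^{1/(1-\kappa)}$, and let $h=\delta^{1/t}$. Then $K_\nu\ge32\delta^{-u}$, and a validation record has $\mathrm{KL}\le Cc^2\delta^{2+v}$. Fano's argument applies when $n=\lambda^{-(\beta\vee1)(2+u+v)}$.

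Finally, the entry $\beta\tau$ of $e_2$ can be largest only if $\beta>1$ and $v<1$. In that case take $\varphi=\pm\omega_{\delta,1}$ and $h=\delta^{(1-\kappa)/t}$. The two validation laws satisfy

$$\mathrm{TV}\le Cc\,\delta^{(1-\kappa)(1+v)+2\kappa}=Cc\lambda^{\beta\tau}.$$

The two-point argument with $\lambda=\eta_2^{1/(\beta\tau)}$ completes the proof. ∎
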